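\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cC}{\mathcal C}
\newcommand{\cN}{\mathcal N}
\newcommand{\cF}{\mathcal F}
\newcommand{\cB}{\mathcal B}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title{Convex alternatives to the partial $\ell_1$ in random linear systems --\\
a finite dimensional lower bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\centerline{\bf Abstract}\vspace*{0.1in}

Stojnic computed the exact probability that the partial $\ell_1$ fails to recover a sparse
vector from $m$ Gaussian equations. We bound how much any other convex program can improve on
it. The dimensions are proportional, and the signs and the unknown part of the support are
uniformly random. The competing objective is any convex function chosen independently of these
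and of the matrix. For almost every choice of the magnitudes, with ratio $R$ between the largest
and the smallest, we prove the following. Given that the partial $\ell_1$ fails with $m$
equations, the competitor succeeds with the first $m-s$ of them with probability at most
$n^CRe^{-cs}$. This holds even when the failure is exponentially rare. Hence the error curve can
be moved by at most $O(\log(nR))$ equations, up to a factor $1-1/n$, and its failure exponent is
optimal when $\log R=o(n)$. Also, $B$ bits of feedback, computed in any way from the matrix and
the solution, save $O(B+\log(nR))$ equations on average. An example shows that the terms $B$ and
$\log R$ are both needed. For a hidden partial support the same bounds hold, with the benchmark
being a two-weight $\ell_1$ whose weight is tuned to the instance.

\vspace*{0.2in}\noindent{\bf Index Terms: Finite dimensions; partial $\ell_1$; convex programs;
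lower bounds; error exponents}.

\section{Introduction}

Let $r_1,r_2,\dots$ be independent standard normal vectors in $\R^n$, and let $A_m$ be the matrix
with rows $r_1,\dots,r_m$. A $k$-sparse vector $x$ is to be found from $A_mx$. Every convex
$f:\R^n\to\R\cup\{+\infty\}$ gives a program
\begin{eqnarray}
\mbox{min} & & f(x')\nonumber\\
\mbox{subject to} & & A_mx'=A_mx. \label{eq:prog}
\end{eqnarray}
Infinite values allow convex constraints. We say that $f$ \emph{succeeds} if $x$ is the only
feasible point with $f(x')\le f(x)$. Success persists when equations are added, and we write
$M_f$ for the least $m$ at which it occurs.

Vaswani and Lu \cite{VL} proposed to use a known part of the support by leaving it out of the
$\ell_1$ norm. Stojnic calls this the partial $\ell_1$. He determined its phase transition
\cite{St13}, its large deviations \cite{Stldp}, and its exact failure probability in every
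dimension \cite{Stfin}. We ask how much of that failure probability is due to the choice of $f$.

Two kinds of answers are available. Within the family of weighted $\ell_1$ norms, the weights with
the best transition point are known \cite{KXAH,OKH,Fl}. For wider families, Celentano and
Montanari \cite{CM} bounded the asymptotic squared error of permutation invariant convex
penalties under a bounded width condition, and Tan, Yang and Rush \cite{TYR} obtained an
asymptotic risk bound for rotationally invariant designs. These results concern the location of a
transition or a limiting risk. The formula of \cite{Stfin} is finer. It describes the inside of the
transition window, whose width is $O(\sqrt n)$ \cite{ALMT}, as well as the exponentially small
failure probabilities beyond it. We give a lower bound that applies in both ranges and to every
convex $f$. It compares the two programs on the same instance, in the manner of Cover's
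competitive optimality of source codes \cite{Co}.

\subsection{Partial $\ell_1$ -- definitions}\label{sec:defp}

Write $x_i=a_i\xi_i$, where $a\in(0,\infty)^n$ holds the magnitudes and $\xi\in\{-1,0,1\}^n$ is the
sign pattern. Let $S$ be the support of $\xi$, and let $R=\max_ia_i/\min_ia_i$. A set $\Pi$ of
size $k_\eta$ is given. The pattern $\xi$ is uniform among those with $|S|=k$ and $\Pi\subset S$,
and it is independent of the matrix. The partial $\ell_1$ is (\ref{eq:prog}) with the objective
$\sum_{i\notin\Pi}|x'_i|$. If it needs $M^{(p)}$ equations, then the quantity computed in
\cite{Stfin} is
\[
p^{(p)}_{err}(k,m,n,k_\eta)=P(M^{(p)}>m).
\]
A competitor $f$ is fixed before $\xi$ and the matrix are drawn. It may use the dimensions, $\Pi$,
and any prior density for $a$. Suppose that $k-k_\eta\ge\varepsilon n$ and
$k\le m\le(1-\varepsilon)n$. Theorem \ref{thm:main} states that for every such $f$ and Lebesgue
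almost every $a$,
\begin{equation}
P\big(M_f\le m-s\mid M^{(p)}>m\big)\le n^CRe^{-cs},\qquad 0\le s\le m. \label{eq:intro}
\end{equation}
Here and below, $c,C>0$ depend only on $\varepsilon$ and may change from line to line. Some $a$
must be excluded: when all magnitudes are exactly one, the constraint $\|x'\|_\infty\le1$ is
active on the whole support and moves the transition.

One motivation in \cite{St13,Stfin} is to improve a convex program by giving it feedback. By
(\ref{eq:intro}), choosing among $2^B$ objectives after seeing both the matrix and $x$ saves
$O(B+\log(nR))$ equations on average. A union bound over the usual tails $e^{-cs^2/n}$ would only
limit the saving to the order $\sqrt{Bn}$. Theorem \ref{thm:feedback} shows that the orders $B$
and $\log R$ are attained.

\subsection{Hidden partial $\ell_1$ -- definitions}\label{sec:defh}

In the hidden model of \cite{St13}, a set $\kappa$ of size $k$ is given, and only $k_\eta$ of its
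elements are in the support. We take $\xi$ uniform among the patterns with $|S|=k$ and
$|S\cap\kappa|=k_\eta$. Put
\[
f_\omega(x')=\omega\sum_{i\in\kappa}|x'_i|+\sum_{i\notin\kappa}|x'_i|,\qquad
M^{(t)}=\min_{\omega>0}M_{f_\omega}.
\]
The hidden partial $\ell_1$ is $f_0$. We call the method that tries all $\omega>0$ the
\emph{tuned} $\ell_1$. For $m>k$ it can recognize success, since $x$ is almost surely the only
$k$-sparse solution.

Section \ref{sec:p} proves (\ref{eq:intro}) and gives the example. Section \ref{sec:h} transfers
the results to the hidden model, with $M^{(t)}$ in place of $M^{(p)}$.

\section{Partial $\ell_1$ -- finite dimensional lower bound}\label{sec:p}

We use a notation that covers both models. Split $\{1,\dots,n\}$ into $I_0,\dots,I_J$, where
$J\in\{1,2\}$ and $I_0$ may be empty. The index $b$ always runs over $1,\dots,J$. The pattern
$\xi$ is uniform subject to $I_0\subset S$ and $|S\cap I_b|=k_b$. With $n_b=|I_b|$ and
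$\beta_b=k_b/n_b$, assume
\begin{equation}
k_b\ge\varepsilon n,\qquad n_b-k_b\ge\varepsilon n,\qquad k\le m\le(1-\varepsilon)n. \label{eq:dims}
\end{equation}
The partial model has $J=1$ and $I_0=\Pi$. Define
\[
\varphi_b(w)=\sum_{i\in I_b\cap S}\xi_iw_i+\sum_{i\in I_b\setminus S}|w_i|,\qquad
\cC_b=\{w\in\R^{I_b}:\varphi_b(w)\le0\},\qquad \cC=\R^{I_0}\times\prod_b\cC_b.
\]
For $u\in[0,\infty)^J$ define the box
\[
Q(u)=\{v:\ v_i=0\mbox{ on }I_0,\quad v_i=u_b\xi_i\mbox{ on }I_b\cap S,\quad
|v_i|\le u_b\mbox{ on }I_b\setminus S\}.
\]
It is the subdifferential of $\sum_bu_b\|x'_{I_b}\|_1$ at $x$. The polar cone of $\cC$ is
$\cN=\bigcup_uQ(u)$. Let $\cF_m$ be the event $\cC\cap\ker A_m\ne\{0\}$. We start from two known
facts, which are also the starting point of \cite{Stfin}.

\begin{theorem}[Null space condition and Crofton formula \cite{Stfin,ALMT,SW}]\label{thm:known}
The partial $\ell_1$ fails with $m$ equations exactly on $\cF_m$. For any polyhedral cone $\cC$
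that is not a subspace,
\begin{equation}
P(\cC\cap\ker A_m\ne\{0\})=2\sum_{l=m+1,m+3,\dots}V_l(\cC),\qquad
V_l(\cC)=\sum_{\dim F=l}\phi_{int}(0,F)\phi_{ext}(F,\cC). \label{eq:crofton}
\end{equation}
Here $F$ runs over the faces of $\cC$, and $\phi_{int}$, $\phi_{ext}$ are the internal and external
angles.
\end{theorem}

By symmetry, $V_l(\cC)$ does not depend on $\xi$. The competitor enters only through the closed
convex cone
\[
N_f(x)=\{v:\ \langle v,x'-x\rangle\le0\mbox{ whenever }f(x')\le f(x)\}.
\]
Call $a$ \emph{regular} for $f$ if, for every $\xi$, the restrictions $v_S$ of the vectors
$v\in N_f(x)$ lie on one ray from the origin.

Almost every $a$ is regular. Indeed, let $g$ be the restriction of $f$ to $\R^S$, so that $v_S$ is
normal to $\{g\le g(x_S)\}$ at $x_S$. If $g(x_S)=\infty$, then $v_S=0$. At almost every other
point, $g$ is finite nearby and differentiable. If the gradient is nonzero, it spans the normal
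cone. If it is zero, then $x_S$ lies in the convex set of minimizers of $g$. The boundary of that
set is null, and in its interior $v_S=0$.

From now on $a$ is regular. Our aim is
\begin{equation}
P(M_f\le m-s\mid\cF_m)\le n^CRe^{-cs}. \label{eq:aim}
\end{equation}
By adjusting $C$, we may assume that $n$ and $s$ are large and that $s<m$. Put $m_0=m-s+1$ and
\[
\cB=\{A_{m_0}^Tq\in N_f(x)\mbox{ for some unit vector }q\}.
\]
Almost surely, $M_f\le m-s$ implies $\cB$. To see this, let $\mathcal D$ be the convex cone
generated by $\{f\le f(x)\}-x$. Its polar is $N_f(x)$. If $\cB$ fails, the convex cone
$\mathcal D+\ker A_{m_0}$ has polar $\{0\}$, so it is $\R^n$. Decomposing a vector of
$\ker A_{m_0-1}\setminus\ker A_{m_0}$ then gives a nonzero element of
$\mathcal D\cap\ker A_{m_0-1}$, and so $M_f>m-s$.

We first describe the matrix conditioned on $\cF_m$. Next we compare $N_f(x)$ with a box. Finally
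we use a Gaussian comparison to rule out $\cB$.

\subsection{Conditioning on failure}\label{sec:plant}

The event $\cF_m$ is almost surely the union of the events $\cF_{l-1}\setminus\cF_{l+1}$ over
$l=m+1,m+3,\dots$ with $l\le n$. We attach a description of the matrix to each term of
(\ref{eq:crofton}).

Fix $\xi$, such an $l$, and an $l$-dimensional face $F$ with span $E$. Let $y$ span
$E\cap\ker A_{l-1}$, with a random sign and an independent $\chi_l$ length. Let $r_*$ be a
combination of $r_l$ and $r_{l+1}$ that is orthogonal to $y$, with a unit coefficient vector
determined by $\langle r_l,y\rangle$ and $\langle r_{l+1},y\rangle$. Let $\bar A$ have rows
$r_1,\dots,r_{l-1},r_*$. Its restriction to $E$ has rank $l-1$. So there is a unit $\nu\in\R^l$,
whose sign we choose at random, such that $v=\bar A^T\nu$ is orthogonal to $E$.

The restriction of $\bar A$ to $E^\perp$ is standard normal and independent of $y$, $\nu$ and
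$\bar A|_E$. Hence $y$ and $v$ are independent standard normal vectors in $E$ and $E^\perp$. The
event $\mathcal A_F=\{y\in F,\ v\in\cN\}$ therefore has probability
$\phi_{int}(0,F)\phi_{ext}(F,\cC)$.

We claim that on $\cF_{l-1}\setminus\cF_{l+1}$, almost surely, some $\mathcal A_F$ occurs for one of
the four choices of signs. The cone $K=\cC\cap\ker A_{l-1}$ is nonzero. It contains no line,
because the largest subspace in $\cC$ has dimension $k-J\le l-1$. The map
$w\mapsto(\langle r_l,w\rangle,\langle r_{l+1},w\rangle)$ vanishes on $K$ only at zero, so the image
of $K$ is a nonzero polyhedral planar cone with no line. Take $y\in K\setminus\{0\}$ that is mapped
to a boundary ray. Some nonzero combination of $r_l,r_{l+1}$ is nonpositive on $K$ and zero at $y$.
The polar of $K$ is the sum of $\cN$ and the row space of $A_{l-1}$. So, after adding a combination
of $r_1,\dots,r_{l-1}$, we obtain $v\in\cN$ with $v\perp y$. Let $F$ be the face that contains $y$
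in its relative interior. Then $v\perp F$. On the span of $F$, the matrix $A_{l-1}$ has a kernel
and $A_{l+1}$ has dependent rows. Almost surely this forces $\dim F=l$, which proves the claim.

It remains to describe $\bar A$ given $(y,v)$. Consider a standard normal $(l-1)\times l$ matrix. Its
kernel is a uniform line. Given that line, its restriction to the orthogonal complement has density
$|\det|/\E|\det|$ with respect to a square standard normal matrix. This is the ratio of the Wishart
densities with $l$ and $l-1$ degrees of freedom. The second moment of this density is
\[
\prod_{i=1}^{l-1}\frac{i}{(\E\chi_i)^2}\le\prod_{i=1}^{l-1}\frac{i+1}{i}=l.
\]
By Cauchy--Schwarz, an event of probability $p$ without the density has probability at most
$\sqrt{lp}$ with it.

We use this twice. Applied to $A_{l-1}|_E$, it lets us treat $\bar A|_{E\cap y^\perp}$ as a standard
normal $l\times(l-1)$ matrix. Applied to the transpose of that matrix, it lets us treat $\nu$ as
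uniform and the columns as standard normal in $\nu^\perp$. We arrive at the following law, which we
call $P_l$.
\begin{enumerate}
\item The pattern $\xi$ is uniform. An $l$-face $F$ is chosen with probability
$\phi_{int}(0,F)\phi_{ext}(F,\cC)/V_l(\cC)$.
\item The vectors $y\in E$ and $v\in E^\perp$ are independent standard normals, conditioned on
$y\in F$ and $v\in\cN$.
\item With an independent uniform unit $\nu\in\R^l$ and an independent standard normal matrix $G$,
\begin{equation}
\bar A=\nu v^T+(I-\nu\nu^T)\,G\,\big(I-yy^T/\|y\|^2\big). \label{eq:model}
\end{equation}
\end{enumerate}
Since $m_0\le l-1$, the event $\cB$ is determined by $\xi$ and $\bar A$. The two steps replace a
probability $p$ by at most $np^{1/4}$. By the claim and Jensen's inequality,
$P(\cF_m\cap\cB)\le4n\sum_lV_l(\cC)P_l(\cB)^{1/4}$. Dividing by (\ref{eq:crofton}) gives the
following.

\begin{lemma}\label{lem:plant}
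$P(M_f\le m-s\mid\cF_m)\le2n\max_{m<l\le n}P_l(\cB)^{1/4}$.
\end{lemma}

\subsection{Passing to independent coordinates}\label{sec:iid}

A face of $\cC$ is a product of $\R^{I_0}$ and faces of the $\cC_b$. A proper face of $\cC_b$ is
specified by $j_b$ \emph{active} coordinates in $I_b\setminus S$ and their signs. It has dimension
$k_b+j_b-1$. On it $\varphi_b(y)=0$, and $y$ vanishes on the other coordinates of $I_b\setminus S$,
which we call \emph{inactive}. Moreover $v\in Q(t)$ for some $t$, with
$v_i=t_b\operatorname{sign}y_i$ on the active coordinates. If the face is $\cC_b$ itself, then
$t_b=0$ and we call all $j_b=n_b-k_b$ coordinates active. In all cases $k+\sum_bj_b\ge l$.

By the \emph{shape} we mean the numbers $j_b,t_b$ together with the information on which faces are
proper. It is independent of $\xi$. Since $k_bt_b^2\le\|v\|^2\sim\chi^2_{n-l}$, we have $t_b\le C$
outside an event of probability $e^{-n}$. We condition on such a shape from now on.

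Let $Y_\vartheta$ be an $N(-\vartheta,1)$ variable conditioned to be positive. For $\vartheta\ge0$
its mean and variance are at most one. So there is $\vartheta_b\in[0,1/\varepsilon]$ with
\begin{equation}
k_b\vartheta_b=j_b\,\E Y_{\vartheta_b}. \label{eq:center}
\end{equation}
Let $\tilde P$ be the law under which, given $\xi$, the pairs $(y_i,v_i)$ are independent as follows.
\begin{itemize}
\item On $I_0$, $y_i\sim N(0,1)$ and $v_i=0$.
\item On $I_b\cap S$, $\xi_iy_i\sim N(-\vartheta_b,1)$ and $v_i=t_b\xi_i$.
\item On $I_b\setminus S$, a coordinate is active with probability $j_b/(n_b-k_b)$. In that case
$(y_i,v_i)=\pm(Y_{\vartheta_b},t_b)$ with a fair sign. Otherwise $y_i=0$, and $v_i$ is standard
normal conditioned on $|v_i|\le t_b$.
\end{itemize}

Consider one block, and condition $\tilde P$ on having exactly $j_b$ active coordinates. This event
has probability at least $1/(n+1)$. Given the active set and its signs, the density of $y_{I_b}$ is
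proportional to $\exp(-\|y_{I_b}\|^2/2-\vartheta_b\varphi_b(y))$. Write $\varphi_b(y)=X+X'$, where
\[
X=\sum_{i\in I_b\setminus S}|y_i|-k_b\vartheta_b,\qquad X'=\sum_{i\in I_b\cap S}\xi_iy_i+k_b\vartheta_b.
\]
By (\ref{eq:center}), $\E X^2\le n$. The variable $X'\sim N(0,k_b)$ is independent of $v$ and of the
part of $y$ orthogonal to $\xi_{I_b}$.

For a proper face, $P_l$ is obtained by conditioning on $X'=-X$. The remaining variables then have
density $e^{-X^2/2k_b}/\E e^{-X^2/2k_b}$, and the denominator is at least $e^{-1/(2\varepsilon)}$ by
Jensen's inequality. Now shift $X'$ in the direction of zero by an independent uniform amount in
$[0,1]$. This moves $y$ along $\xi_{I_b}$ by at most $k_b^{-1/2}$, and afterwards $X'^2\le X^2+1$.
The joint density with respect to the conditioned $\tilde P$ is thus at most
$C\sqrt{k_b}\,e^{(X'^2-X^2)/2k_b}\le C\sqrt n$.

For the face $\cC_b$ no shift is needed. The density is proportional to
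$e^{\vartheta_b\varphi_b}1\{\varphi_b\le0\}\le1$. The normalizing constant is at least
$e^{-\vartheta_b}\tilde P(-1\le X+X'\le0)\ge c/\sqrt n$, again by Jensen's inequality. We have shown
the following.

\begin{lemma}\label{lem:iid}
Under $P_l$, given a shape with all $t_b\le C$, there is a random $y^+$ that differs from $y$ only on
$S$, with $\|y^+-y\|\le C/\sqrt n$, such that the law of $(\xi,y^+,v)$ is at most $n^C\tilde P$.
\end{lemma}

\subsection{Comparing an arbitrary convex function with a box}\label{sec:box}

In this subsection, $z\in\R^n$ is any random vector whose coordinates are independent given $\xi$,
with the following laws. On $I_0$, $z_i$ is centered normal. On $I_b\cap S$, $\xi_iz_i$ is a copy of a
normal variable $Z_{1,b}$. On $I_b\setminus S$, $z_i$ is a copy of a variable $Z_{0,b}$ with an even,
positive, continuous density. These laws do not depend on $\xi$, and all satisfy $\E e^{cZ^2}\le2$.
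We fix $u,\tau\in[0,C]^J$ and assume the balance condition
\begin{equation}
\beta_b(u_b-\E Z_{1,b})=(1-\beta_b)\,\E(|Z_{0,b}|-u_b)_+. \label{eq:balance}
\end{equation}
We show that $z$ is rarely much closer to $N_f(x)+Q(\tau)$ than to $Q(u)$.

\subsubsection{A scalar inequality}

Drop the index $b$, and let $p_0$ be the density of $Z_0$. For a small constant $\lambda>0$ put
\[
h(r)=(1-\beta)p_0(r)e^{\lambda(|r|-u)_+^2},\qquad H=\int h,\qquad
\Lambda(v)=\frac{1-H}2+\int h(r)\big(1-e^{-\lambda(r-v)_+^2}\big)dr.
\]
Since $H\le1-\beta+C\lambda$, we have $\Lambda\ge\frac\beta2(1-C\lambda)>0$. Also, $\Lambda$ is
strictly decreasing, $|\Lambda'|\le1$, and $\Lambda(v)+\Lambda(-v)<1$. We claim that, for small enough
$\lambda$,
\begin{equation}
\Lambda(v)\ge\frac\beta2\,\E e^{\lambda[(Z_1-u)^2-(Z_1-v)^2]}\qquad\mbox{for all }v\in\R. \label{eq:scalar}
\end{equation}

Put $d=v-u$ and $g=u-\E Z_1\in[0,C]$. Direct calculation and (\ref{eq:balance}) give
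$\Lambda(u)=\beta/2$, $\Lambda'(u)=-\lambda\beta g$, and
\[
\Lambda''(v)=2\lambda\int_v^\infty h(r)\big(1-2\lambda(r-v)^2\big)e^{-\lambda(r-v)^2}dr
\ge-C\lambda^2(1+d^2).
\]
Hence
\[
\tfrac2\beta\Lambda(v)\ge1-2\lambda gd-C\lambda^2d^2(1+d^2).
\]
Once $\lambda\operatorname{Var}Z_1\le1/4$, the expectation in (\ref{eq:scalar}) is at most $e^{-T}$,
where $T=2\lambda gd+\lambda d^2/2$. For small $\lambda$ we have $T\ge-1$, so
\[
e^{-T}\le1-T+T^2\le1-2\lambda gd-\lambda d^2/2+C\lambda^2d^2(1+d^2).
\]
This proves (\ref{eq:scalar}) when $\lambda\le c_1$ and $\lambda d^2\le c_1$, for a constant $c_1$
that does not depend on $\lambda$. If $\lambda d^2>c_1$ and $\lambda$ is small, then
$T\ge\lambda d^2/4-4\lambda g^2\ge c_1/8$. Thus $e^{-T}\le1-C\lambda\le\frac2\beta\Lambda(v)$, and
the claim follows.

We fix one such $\lambda$ for all blocks, with $\lambda\operatorname{Var}z_i\le1/2$ on $I_0$. Then
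\begin{equation}
\E e^{\lambda[z_i^2-(z_i-v)^2]}\le1\qquad\mbox{for }i\in I_0,\ v\in\R. \label{eq:scalar0}
\end{equation}

\subsubsection{A change of variables}

Condition on the signs on $I_0$, and let $\Xi$ be the set of patterns that remain. For each
$\xi\in\Xi$, let $K_\xi$ be a nonempty compact convex subset of
$(N_f(x)+Q(\tau))\cap[-2n,2n]^n$ whose points all have the same restriction $v_S$.

Let $U_i$, $i\notin I_0$, be independent and uniform on $(0,1)$. Each coordinate uses the functions
$h,\Lambda$ of its block. Let $\mathcal E_\xi$ be the event that some $v\in K_\xi$ satisfies, for all
$i\notin I_0$,
\begin{equation}
\begin{cases}
U_i<\Lambda(-v_i)&\mbox{if }\xi_i=-1,\\
\Lambda(-v_i)<U_i<1-\Lambda(v_i)&\mbox{if }\xi_i=0,\\
U_i>1-\Lambda(v_i)&\mbox{if }\xi_i=1.
\end{cases}\label{eq:cells}
\end{equation}
The coordinates in $S\setminus I_0$ contribute the factor $\prod_i\Lambda(\xi_iv_i)$ to
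$P(\mathcal E_\xi)$. For the others, define
\[
\Gamma(z,v)=\frac{1-H}2+\int_{-\infty}^vh(r)\,dr+\int_v^zh(r)e^{-\lambda(r-v)^2}dr\qquad(z,v\in\R).
\]
As $z$ runs through $\R$, this increases from $\Lambda(-v)$ to $1-\Lambda(v)$. Its partial
derivatives are
\[
\Gamma_z=h(z)e^{-\lambda(z-v)^2}>0,\qquad \Gamma_v=2\lambda\int_v^z(r-v)h(r)e^{-\lambda(r-v)^2}dr\ge0.
\]
For $z\in\R^{S^c}$, let $v(z)$ be the nearest point in the restriction of $K_\xi$ to $S^c$. Put
$\Theta(z)=(\Gamma(z_i,v_i(z)))_{i\notin S}$. Every point in the image of $\Theta$ satisfies the middle
conditions in (\ref{eq:cells}).

The map $\Theta$ is locally Lipschitz. It is also injective, by a sign argument of the Gale--Nikaido
type \cite{GN}. If $\Theta(z)=\Theta(z')$, then $(z_i-z_i')(v_i(z)-v_i(z'))<0$ whenever
$z_i\ne z_i'$. Projection onto a convex set is monotone, so $z=z'$.

Almost everywhere, the Jacobian of $\Theta$ is
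$\operatorname{diag}(\Gamma_z)+\operatorname{diag}(\Gamma_v)\nabla v$, with $\nabla v$ positive
semidefinite. Expansion in principal minors shows that its determinant is at least
$\prod_i\Gamma_z(z_i,v_i(z))$. By the area formula, the image of $\Theta$ has volume at least
$\int\prod_{i\notin S}h(z_i)\,e^{-\lambda\|z-v(z)\|^2}dz$. Together with (\ref{eq:scalar}) and
(\ref{eq:scalar0}), this gives
\[
P(\mathcal E_\xi)\ge\prod_b(\beta_b/2)^{k_b}(1-\beta_b)^{n_b-k_b}\cdot
\E\big[e^{\lambda[\dist^2(z,Q(u))-\dist^2(z,K_\xi)]}\,\big|\,\xi\big].
\]
The product in front is at least $(n+1)^{-2}/|\Xi|$. Summing over $\xi$, we obtain
\begin{equation}
\E e^{\lambda[\dist^2(z,Q(u))-\dist^2(z,K_\xi)]}\le(n+1)^2\sum_{\xi\in\Xi}P(\mathcal E_\xi). \label{eq:kraft}
\end{equation}

\subsubsection{Counting records}

The sum in (\ref{eq:kraft}) has exponentially many terms, but few of the events can occur together.
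Outside $[-2n,2n]$, redefine $\Lambda$ by continuing it with slope $-1$ until it reaches $1$ on the left
and $0$ on the right. Put
\[
\pi_i(1)=\Lambda^{-1}(1-U_i),\qquad\pi_i(0)=0,\qquad\pi_i(-1)=\Lambda^{-1}(U_i).
\]
The variables $\pi_i(\pm1)$ are bounded by $2n+1$ and have densities at most one. When one of them
increases, the other decreases. Condition (\ref{eq:cells}) implies that $\xi_i$ is the unique maximizer
of $\pi_i(\zeta)-\zeta v_i$ over $\zeta\in\{-1,0,1\}$.

Rescale so that $1\le a_i\le R$, and let
\[
L(\xi)=\sum_b\sum_{i\in I_b}a_i\big(\pi_i(\xi_i)-\tau_b|\xi_i|\big).
\]
Order $\Xi$ by increasing $f(x)$, breaking ties in a fixed way. Call $\xi$ a \emph{record} if
$L(\xi)>L(\xi')$ for all earlier $\xi'$. Suppose that $\mathcal E_\xi$ occurs with the vector $v$, and
let $\xi'$ be earlier, with signal $x'$. Since $v\in N_f(x)+Q(\tau)$,
\[
\sum_{i\notin I_0}a_i\big(\pi_i(\xi_i)-\pi_i(\xi_i')\big)>\langle v,x-x'\rangle
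\ge\sum_b\tau_b\big(\|x_{I_b}\|_1-\|x'_{I_b}\|_1\big).
\]
So $\xi$ is a record. We bound the expected number of records by adapting the count of Pareto optimal
solutions due to Beier, R\"oglin and V\"ocking \cite{BRV}.

Suppose that a record has its value in $(r-\Delta,r]$. Let $\xi^*$ be the first pattern with $L>r$, or
a symbol placed after all patterns if there is none. The record comes before $\xi^*$. Hence the largest
value before $\xi^*$, attained at $\hat\xi$ say, also lies in $(r-\Delta,r]$. All patterns have the
same number of nonzero entries. So there is $i\notin I_0$ with $\zeta=\hat\xi_i\ne0$ and, if $\xi^*$ is a
pattern, with $\xi_i^*\ne\zeta$.

For any pair $(i,\zeta)$, let $\xi^{i,\zeta}$ be the first pattern with $\xi_i\ne\zeta$ and $L>r$, with
the same convention. Let $L_{i,\zeta}$ be the largest value of $L$ among the patterns with
$\xi_i=\zeta$ that come before $\xi^{i,\zeta}$, or $-\infty$ if there are none. For the pair found
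above, $\xi^{i,\zeta}=\xi^*$ and $L_{i,\zeta}\in(r-\Delta,r]$.

Now fix a pair and all $U_j$ with $j\ne i$, and increase $\pi_i(\zeta)$. No pattern with $\xi_i\ne\zeta$
gains value, so $\xi^{i,\zeta}$ can only move later. Once finite, $L_{i,\zeta}$ therefore grows at rate
at least $a_i\ge1$. It follows that $P(L_{i,\zeta}\in(r-\Delta,r])\le\Delta$. The interval thus contains
a record value with probability at most $2n\Delta$. Records have distinct values, and $|L|\le Cn^2R$.
Partitioning this range and letting $\Delta\to0$ gives
\begin{equation}
\sum_{\xi\in\Xi}P(\mathcal E_\xi)\le\E(\mbox{number of records})\le Cn^3R. \label{eq:records}
\end{equation}

It remains to choose the sets $K_\xi$, and here we use regularity. If $v_S=0$ for all $v\in N_f(x)$, put
$v^0=0$. Otherwise take the shortest vector of $N_f(x)$ with a given nonzero restriction to $S$, and
scale it to a unit vector $v^0$. Every $v\in N_f(x)$ has $v_S=gv^0_S$ for some $g\in[0,\|v\|]$. For
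$g\in\{0,1/n,\dots,n\}$ put
\[
K_\xi^g=\{v\in N_f(x):v_S=gv_S^0,\ \|v\|\le n\}+Q(\tau).
\]
Outside an event of probability $e^{-n}$, we have $\|z\|\le C\sqrt n$. The point of $N_f(x)+Q(\tau)$
nearest to $z$ then has an $N_f(x)$ component of norm at most $C\sqrt n$. Adding a multiple of $v^0$
between $0$ and $1/n$ puts this point in some $K_\xi^g$ and increases the squared distance by at most
one. We apply (\ref{eq:kraft}), (\ref{eq:records}) and Markov's inequality for each of the $n^2+1$
values of $g$, and obtain the following.

\begin{lemma}\label{lem:box}
Under the assumptions of this subsection, for $1\le D\le n$, with probability at least $1-n^CRe^{-D}$,
\[
\|z\|\le C\sqrt n\qquad\mbox{and}\qquad\dist^2(z,N_f(x)+Q(\tau))\ge\dist^2(z,Q(u))-CD.
\]
\end{lemma}

\subsection{Ruling out the competitor}

We return to $P_l$, conditioned on the shape. All rows in (\ref{eq:model}) are orthogonal to $y$, so only
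the cone $N'=N_f(x)\cap y^\perp$ matters for $\cB$. Put $D=c_2s$, where the small constant $c_2$ is chosen
last. As $s$ is large, $D\ge1$. Call an event \emph{negligible} if its probability is at most
$n^CRe^{-D}$.

\subsubsection{A lower bound on the distance to $N'$}

Fix $\rho\in[-1,1]$ and $\sigma\in(0,1]$. Let $\gamma\in\R^n$ be an independent standard normal vector,
and let $\gamma_\perp$ be its projection onto $y^\perp$. For a large constant $\mu$, put
\[
z=v+\mu y+\sigma\gamma,\qquad\tau=(1-\rho)t.
\]
The vector $(1-\rho)v$ lies in $Q(\tau)\cap y^\perp$. Pythagoras' theorem therefore gives
\begin{equation}
\dist^2(\rho v+\sigma\gamma_\perp,N')\ge\dist^2(z,N_f(x)+Q(\tau))
-\mu^2\|y\|^2-2\mu\sigma\langle y,\gamma\rangle-\sigma^2\|\gamma-\gamma_\perp\|^2. \label{eq:pyth}
\end{equation}

Under $\tilde P$, the vector $z$ has the form required in Section \ref{sec:box}. We next solve
(\ref{eq:balance}). Without the term $\sigma\gamma$, it holds at $u_b=t_b$, by (\ref{eq:center}). Adding
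that term raises the right side by an amount in $[0,\sigma]$, because $(|\cdot|-t_b)_+$ is convex and
$1$-Lipschitz. The left side minus the right side grows in $u_b$ at rate at least
$\beta_b\ge\varepsilon$. So there is a solution with
\begin{equation}
0\le u_b-t_b\le\sigma/\varepsilon. \label{eq:u}
\end{equation}

Put $e_i=\sigma\gamma_i$ on $I_0$, $e_i=t_b-u_b+\sigma\xi_i\gamma_i$ on $I_b\cap S$, and
$e_i=t_b-u_b+\sigma\operatorname{sign}(y_i)\gamma_i$ on the active coordinates of $I_b$. Define
\[
W_i=\begin{cases}
e_i^2&\mbox{if }i\in S,\\
e_i^2\,1\{\mu|y_i|\ge|e_i|\}&\mbox{if $i$ is active},\\
(|v_i+\sigma\gamma_i|-u_b)_+^2&\mbox{if $i\in I_b$ is inactive}.
\end{cases}
\]
For $r\ge0$ and real $e$, we have $(r+e)_+^2\ge r^2+2re+e^21\{r\ge|e|\}$. Expanding the distance to the box
coordinate by coordinate thus gives
\begin{equation}
\dist^2(z,Q(u))-\mu^2\|y\|^2-2\mu\sigma\langle y,\gamma\rangle
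\ge\sum_iW_i+2\mu\sum_b(t_b-u_b)\varphi_b(y)\ge\sum_iW_i. \label{eq:expand}
\end{equation}
The last step uses (\ref{eq:u}) and $y\in\cC$.

Under $\tilde P$, the $W_i$ are independent given $\xi$, and $\E W_i^2\le C\sigma^4$. We bound their means
with constants $C_0$ and $c_0\le1/4$ that do not depend on $\mu$.
\begin{itemize}
\item On $S$, the mean is at least $\sigma^2$.
\item On an active coordinate, $|y_i|$ has a bounded density and $\E|e_i|^3\le C\sigma^3$. So the mean is at
least $\sigma^2-C_0\sigma^3/\mu$.
\item On an inactive coordinate, $|v_i|\ge t_b-\sigma$ has probability at least $c\sigma$. If also
$\operatorname{sign}(v_i)\gamma_i\ge2+1/\varepsilon$, then $W_i\ge\sigma^2$. So the mean is at least
$c_0\sigma^3$.
\end{itemize}
Choose $\mu=2C_0/(c_0\varepsilon)$. Since $k+\sum_bj_b\ge l$,
\[
\sum_i\E W_i\ge\sigma^2l+c_0\sigma^3(n-l-\varepsilon n/2).
\]
A sum of independent nonnegative variables falls below its mean by more than
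$(2D\sum_i\E W_i^2)^{1/2}$ with probability at most $e^{-D}$.

Lemma \ref{lem:iid} transfers this estimate and Lemma \ref{lem:box} to $P_l$, with $y^+$ in place of $y$.
Returning from $y^+$ to $y$ leaves the $W_i$ unchanged. It moves $z$ by at most $C/\sqrt n$, so it changes
the squared distances in Lemma \ref{lem:box} by at most $C$. Finally,
$\|\gamma-\gamma_\perp\|^2\sim\chi_1^2$. From (\ref{eq:pyth}) and (\ref{eq:expand}) we conclude that, outside
a negligible event,
\begin{equation}
\dist^2(\rho v+\sigma\gamma_\perp,N')\ge\sigma^2l+c_0\sigma^3(n-l-\varepsilon n/2)-C\sigma^2\sqrt{nD}-CD.
\label{eq:lower}
\end{equation}

\subsubsection{Gaussian comparison}

We use Gordon's inequality \cite{Go} in the following form \cite{TOH}. Let $G,\gamma,\gamma'$ have
independent standard normal entries, let $q$ and $w$ range over compact sets, and let $\Phi$ be continuous.
Then, for every real $r$,
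\begin{equation}
P\Big(\min_q\max_w\,[q^TGw+\Phi(q,w)]<r\Big)\le
2P\Big(\min_q\max_w\,[\|q\|\gamma^Tw+\|w\|\gamma'^Tq+\Phi(q,w)]\le r\Big). \label{eq:gordon}
\end{equation}
The idea of applying it after conditioning on the solution of another program appears in \cite{CAD}.

Realize $\nu$ as a normalized standard normal vector in $\R^l$. Let $Y_0$ and $Y_1$ be the squared lengths of
its first $m_0$ and last $l-m_0$ coordinates before normalization. Note that $l-m_0\ge s$. Outside a negligible
event,
\begin{equation}
Y_1\ge(l-m_0)/2,\qquad|Y_0-m_0|\le C\sqrt{nD},\qquad Y_0+Y_1\le l+C\sqrt{nD}. \label{eq:chi}
\end{equation}
Condition on such values, and put $\theta^2=Y_1/(Y_0+Y_1)$. Rotating the first $m_0$ rows of
(\ref{eq:model}) among themselves does not affect $\cB$. After a rotation, the first row is
$\tilde v=\sqrt{1-\theta^2}\,v+\theta g$ and the others form a matrix $G_1$. Here $g$ and the $m_0-1$ rows of
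$G_1$ are independent standard normal vectors in $y^\perp$. Outside a negligible event, $\|\tilde v\|$ and
$\|G_1\|$ are at most $C\sqrt n$. The event $\cB$ then implies that
\begin{equation}
\min_{\|q\|=\sin\psi}\dist(\tilde v\cos\psi+G_1^Tq,\,N')<1/n \label{eq:angle}
\end{equation}
for some $\psi$ in a fixed grid of spacing $n^{-2}$ in $[0,\pi]$.

Fix $\psi$, and put $\rho=\sqrt{1-\theta^2}\cos\psi$ and $\sigma=\sqrt{1-\rho^2}>0$. For $p\in y^\perp$, the
distance $\dist(p,N')$ is the maximum of $\langle p,w\rangle$ over the vectors $w\in y^\perp$ of norm at most
one in the polar of $N'$. Also, $\tilde v\cos\psi+\gamma_\perp\sin\psi$ has the same conditional law as
$\rho v+\sigma\gamma_\perp$. By (\ref{eq:gordon}), the probability of (\ref{eq:angle}) is at most twice that of
\begin{equation}
\dist(\rho v+\sigma\gamma_\perp,N')\le\|\gamma'\|\sin\psi+1/n, \label{eq:ao}
\end{equation}
where $\gamma'$ is standard normal in $\R^{m_0-1}$.

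Outside a negligible event, $\|\gamma'\|^2\le Y_0+C\sqrt{nD}$. We also have $\sin\psi\le\sigma$ and
$Y_0\sin^2\psi=\sigma^2(Y_0+Y_1)-Y_1$. So (\ref{eq:chi}) and (\ref{eq:ao}) imply
\[
\dist^2(\rho v+\sigma\gamma_\perp,N')\le\sigma^2l-(l-m_0)/2+C\sigma^2\sqrt{nD}+1.
\]
Compare this with (\ref{eq:lower}). The terms $\sigma^2l$ cancel. Moreover,
\[
(l-m_0)/4+c_0\sigma^3(n-l)\ge c_0\sigma^3(n-m_0)\ge c_0\varepsilon n\sigma^3.
\]
The two bounds together would therefore give
\[
\frac s4+\frac{c_0\varepsilon}2n\sigma^3\le C\sigma^2\sqrt{nD}+CD\le\frac{c_0\varepsilon}2n\sigma^3+C'D,
\]
where the last step uses the arithmetic--geometric mean inequality and $\sigma\le1$. This is impossible if
$c_2<1/(4C')$.

So (\ref{eq:ao}) is negligible. Sum over the grid, and average over $Y_0,Y_1$ and the shape. This gives
$P_l(\cB)\le n^CRe^{-c_2s}$ for every $l$, and Lemma \ref{lem:plant} gives (\ref{eq:aim}). For the partial
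model, the result reads as follows.

\begin{theorem}[Partial $\ell_1$ against every convex program]\label{thm:main}
For every $\varepsilon>0$ there are $c,C>0$ with the following property. In the Gaussian model of Section
\ref{sec:defp}, let $k-k_\eta\ge\varepsilon n$ and $k\le m\le(1-\varepsilon)n$. Let
$f:\R^n\to\R\cup\{+\infty\}$ be a fixed convex function, and let $a$ be regular for $f$, as almost every $a$ is.
Then, for all integers $0\le s\le m$,
\begin{equation}
P\big(M_f\le m-s\mid M^{(p)}>m\big)\le n^CRe^{-cs}. \label{eq:main}
\end{equation}
Moreover, if $C\log(nR)\le s\le m$, then
\begin{equation}
P(\mbox{$f$ fails with $m-s$ equations})\ge(1-1/n)\,p^{(p)}_{err}(k,m,n,k_\eta). \label{eq:curve}
\end{equation}
\end{theorem}
\begin{proof}
Conditions (\ref{eq:dims}) hold with $J=1$ and $I_0=\Pi$. By Theorem \ref{thm:known}, (\ref{eq:main}) is
(\ref{eq:aim}). Its right side is at most $1/n$ once $s$ is a large multiple of $\log(nR)$. This gives
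(\ref{eq:curve}) after enlarging $C$.
\end{proof}

The theorem also applies, conditionally on $a$, when $a$ is drawn independently from any density. For example,
independent normal nonzero entries have $R\le n^2$ with probability tending to one. The shift is then
$O(\log n)$.

\subsection{Feedback and a matching example -- partial $\ell_1$}\label{sec:example}

We keep the block notation, and write $M_*$ for the benchmark $M^{(p)}$. The facts about it that we use are that
$M_*\ge k$ and that $\{M_*>m\}=\cF_m$ for $m\ge k$, almost surely.

The statistical dimension of a closed convex cone is $\delta=\sum_llV_l$. It equals the mean squared distance of a
standard normal vector from the polar cone, and it is additive over products \cite{ALMT}. Summing
(\ref{eq:crofton}) over $m$ shows that the mean number of equations needed to avoid a polyhedral cone lies in
$[\delta,\delta+1]$. With $g\sim N(0,1)$, put
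\[
\Psi_b=\min_{t\ge0}\big\{k_b(1+t^2)+(n_b-k_b)\E(|g|-t)_+^2\big\},\qquad\Psi=|I_0|+\sum_b\Psi_b.
\]
Since $\beta_b\in[\varepsilon,1-\varepsilon]$, the minimizer $t_b^*$ lies in $[c,C]$, and
$k_b+cn\le\Psi_b\le n_b-cn$. By \cite[Proposition 4.5]{ALMT}, $\Psi_b-2\sqrt{n_b/k_b}\le\delta(\cC_b)\le\Psi_b$.
Hence
\begin{equation}
\E M_*\ge\Psi-C. \label{eq:mean}
\end{equation}

Feedback of $B$ bits selects one function from a fixed list of at most $2^B$. The best possible selection needs
$\min_jM_{f_j}$ equations. By \cite[Theorem I]{ALMT}, the number of equations needed to avoid $\cC$ differs from
$\delta(\cC)$ by more than $r$ with probability at most $Ce^{-cr^2/n}$. So, for some $\varepsilon'>0$ depending only
on $\varepsilon$, we have $k<M_*\le(1-\varepsilon')n$ outside an event of probability $Ce^{-cn}$. Apply
(\ref{eq:aim}) to each $f_j$ and each possible value $m=M_*-1$. This gives
\begin{equation}
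P\big(M_*-\min_jM_{f_j}>s\big)\le2^Bn^CRe^{-cs}+Ce^{-cn}. \label{eq:list}
\end{equation}

We now construct the example. Let $1\le d\le\varepsilon n$, and label $d$ coordinates of $I_1$ by $1,\dots,d$. For
$T\subset\{1,\dots,d\}$, let
\[
f_T(x')=\sum_b\frac{t_b^*}{t_1^*}\|x'_{I_b}\|_1+\sum_{j\le d,\ j\notin T}|x'_j|.
\]
Suppose that $T=S\cap\{1,\dots,d\}$. Then $t_1^*\partial f_T(x)$ is the box $Q(t^*)$ with $d-|T|$ of its sides doubled.
It lies in $N_{f_T}(x)$, so
\[
\E[M_{f_T}\mid\xi]\le\Psi+1-(d-|T|)\,\E\big[(|g|-t_1^*)_+^2-(|g|-2t_1^*)_+^2\big].
\]
Since $\E(d-|T|)\ge\varepsilon d$, (\ref{eq:mean}) gives
\begin{equation}
\E\big(M_*-M_{f_{S\cap\{1,\dots,d\}}}\big)\ge cd-C. \label{eq:gain}
\end{equation}

A single convex function can read these $d$ bits from the size of $x$. Take $a_j=4^j$ for $j\le d$, and $a_i=1$
elsewhere. Order the sets $T$ by $\sum_{j\in T}4^j$. The function $f_T$ has the same value, say $m_T$, at all signals
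with $S\cap\{1,\dots,d\}=T$. Suppose that $x$ has an earlier set $T'$. The largest index $j^*$ at which $T$ and $T'$
differ lies in $T$, so
\[
f_T(x)-m_T=\sum_{j\in T'\setminus T}(2\cdot4^j-1)-\sum_{j\in T\setminus T'}(4^j-1)
\le2\sum_{1\le j<j^*}4^j-4^{j^*}+1\le-3.
\]
Define
\begin{equation}
f=\max_T\,w_T\,(f_T-m_T+2), \label{eq:example}
\end{equation}
where the positive numbers $w_T$ increase rapidly along the order. At a signal with set $T$, the term of $T$ equals
$2w_T$, and all later terms are negative. All earlier terms are smaller than $w_T$ if the $w_T$ grow fast enough. There
are finitely many patterns, so the term of $T$ remains the unique largest one for all $a$ in an open neighborhood of
the chosen vector. Near each such signal, $f$ is an increasing affine function of $f_T$. Success of a convex program is
a local property, so $M_f=M_{f_T}$.

\begin{theorem}[The value of feedback and of dynamic range]\label{thm:feedback}
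In the model of Section \ref{sec:defp}, let $k-k_\eta\ge\varepsilon n$ and $n-k\ge\varepsilon n$.
\begin{enumerate}
\item For every fixed list of at most $2^B$ convex functions and almost every $a$,
\[
\E\big(M^{(p)}-\min_jM_{f_j}\big)_+\le C\big(B+\log(nR)\big).
\]
\item For every integer $1\le B\le\varepsilon n$, there is a list of $2^B$ weighted $\ell_1$ objectives with
$\E(M^{(p)}-\min_jM_{f_j})\ge cB-C$ for every $a$.
\item For every integer $1\le d\le\varepsilon n$, there are a single polyhedral convex $f$ and a nonempty open set of
vectors $a$ with $R\le2\cdot4^d$ on which $\E(M^{(p)}-M_f)\ge cd-C$.
\end{enumerate}
\end{theorem}
\begin{proof}
For the first part, sum the smaller of $1$ and the bound (\ref{eq:list}) over $0\le s\le n$. The second part is
(\ref{eq:gain}) with $d=B$. The third is (\ref{eq:gain}) for the function (\ref{eq:example}).
\end{proof}

\subsection{Asymptotics}\label{sec:asym}

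Let $k/n\to\beta$, $k_\eta/k\to\eta$ and $m/n\to\alpha$, where $0<\beta<\alpha<1$ and $0\le\eta<1$. The exponent
$I^{(p)}_{ldp}(\alpha,\beta;\eta)=\lim n^{-1}\log p^{(p)}_{err}(k,m,n,k_\eta)$ is computed in \cite{Stfin,Stldp}, and the
formula given there is continuous in $\alpha$. Take any convex functions $f_n$ and regular magnitudes with
$\log R=o(n)$. Apply (\ref{eq:curve}) with $s=\lceil C\log(nR)\rceil=o(n)$ and with $m+s$ in place of $m$. This gives
\[
\liminf_{n\to\infty}\frac{\log P(M_{f_n}>m)}n\ge I^{(p)}_{ldp}(\alpha,\beta;\eta).
\]
So no such sequence of convex programs has a failure probability that decays at a faster exponential rate than that of
the partial $\ell_1$. By a union bound in (\ref{eq:main}), this remains true with $o(n)$ bits of feedback.

\section{Hidden partial $\ell_1$ -- finite dimensional lower bound}\label{sec:h}

Take $J=2$, $I_0=\emptyset$, $I_1=\kappa$ and $I_2=\kappa^c$. Then $(n_1,k_1)=(k,k_\eta)$ and
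$(n_2,k_2)=(n-k,k-k_\eta)$. The bound (\ref{eq:aim}) has already been proved for these blocks, so we only need to
identify $\cF_m$.

No $f_\omega$ succeeds with $m<k$, since it is linear near $x$ on $\R^S$ and $A_m$ has a kernel there. Let $m\ge k$. A
nonzero $w\in\cC\cap\ker A_m$ makes every $f_\omega$ fail. Conversely, suppose that there is no such $w$. Then the sum of
$\cN$ and the row space of $A_m$ is $\R^n$, so the row space contains a point $v$ of the relative interior of $\cN$. This
point has $v_i=t_b\xi_i$ on $I_b\cap S$ and $|v_i|<t_b$ on $I_b\setminus S$, with $t_1,t_2>0$. For $w\in\ker A_m$,
\[
t_1\varphi_1(w)+t_2\varphi_2(w)\ge\langle v,w\rangle=0.
\]
Equality requires $w$ to be supported on $S$, and then $w=0$ almost surely. So $f_{t_1/t_2}$ succeeds. We have shown that
$\{M^{(t)}>m\}=\cF_m$ almost surely.

The sequence $V_l$ of a product of cones is the convolution of those of its factors \cite{ALMT}. For $m\ge k$, the exact
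failure probability of the tuned $\ell_1$ is therefore
\begin{equation}
p^{(t)}_{err}(k,m,n,k_\eta)=2\sum_{l=m+1,m+3,\dots}\ \sum_{i=0}^lV_i(\cC_1)V_{l-i}(\cC_2). \label{eq:tuned}
\end{equation}
Both factors are standard $\ell_1$ cones, whose angles are among those computed in \cite{Stfin}.

\begin{theorem}[Tuned $\ell_1$ against every convex program]\label{thm:hidden}
In the Gaussian model of Section \ref{sec:defh}, let each of $k_\eta$, $k-k_\eta$ and $n-2k+k_\eta$ be at least
$\varepsilon n$, and let $k\le m\le(1-\varepsilon)n$. For every fixed convex $f$, every $a$ regular for $f$, and all
integers $0\le s\le m$,
\[
P\big(M_f\le m-s\mid M^{(t)}>m\big)\le n^CRe^{-cs}.
\]
Moreover, (\ref{eq:curve}) holds with $p^{(t)}_{err}$ in place of $p^{(p)}_{err}$, and the three conclusions of Theorem
\ref{thm:feedback} hold with $M^{(t)}$ in place of $M^{(p)}$.
\end{theorem}
\begin{proof}
Conditions (\ref{eq:dims}) hold and $\{M^{(t)}>m\}=\cF_m$. So (\ref{eq:aim}) applies, and so does Section
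\ref{sec:example} with $M_*=M^{(t)}$.
\end{proof}

\subsection{Asymptotics}

The fixed weight $\omega^*=t_1^*/t_2^*$ of \cite{OKH,Fl} satisfies $M_{f_{\omega^*}}\ge M^{(t)}$ and
$\E M_{f_{\omega^*}}\le\Psi+1$. By (\ref{eq:mean}), it loses only $O(1)$ equations on average against the tuned $\ell_1$.
Under the assumptions of Theorem \ref{thm:hidden}, every convex $f$ thus satisfies
\[
\E(M_{f_{\omega^*}}-M_f)_+\le C\log(nR).
\]
The hidden partial $\ell_1$ itself has the cone $\R^\kappa\times\cC_2$. On average it needs $k-\Psi_1+O(1)$ more equations
than $f_{\omega^*}$, and $k-\Psi_1\ge cn$. This gain from reweighting is known. Theorem \ref{thm:hidden} shows that it is
all that a convex program can gain, up to $O(\log(nR))$ equations. Finally, when $\log R=o(n)$, the argument of Section
\ref{sec:asym} bounds the failure probability of any convex program below by
$\frac12p^{(t)}_{err}(k,m+o(n),n,k_\eta)$.

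\section{Conclusion}

For Gaussian systems of proportional dimensions and almost all magnitudes, another convex objective can move the error
curve of the partial $\ell_1$ by at most $O(\log(nR))$ equations. The bound holds inside the transition window and in the
range where failures are exponentially rare. For a hidden partial support, the corresponding curve is (\ref{eq:tuned}). In
both models, a linear saving requires a linear number of feedback bits or an exponential range of magnitudes, and the example
shows that either can suffice. Two-step reweighting \cite{KXAH2}, which does achieve a linear saving for certain amplitude
laws, uses a linear amount of feedback.

Three points are left open. We have not shown that the term $\log n$ is necessary when $R$ and $B$ are bounded. We have not
determined the best exponent of the small probability of success below the transition. Finally, the constants depend on
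$\varepsilon$ and were not optimized, so the results do not cover sublinear sparsity and give no numerical guarantee at sizes
such as the $n=40$ tabulated in \cite{Stfin}.

\end{document}
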